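# Composite Quantile Factor Analysis without Growth Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang (2023) states a normal limit for composite quantile estimates of the factors and loadings in a panel with $N$ units and $T$ periods. Known proofs of such limits in quantile factor models restrict the relative growth of $N$ and $T$. We construct an estimator that has the stated limit, up to rotation, whenever $\min(N,T)\to\infty$. The errors need no moments and no symmetry. With estimated quantile weights, it attains the information bound of the regression in which the loadings and the error density are known. The rotation can be removed if the errors have a finite moment of some positive order, or if $\log\max(N,T)=O(\min(N,T))$. Without a moment condition, this logarithmic threshold is exact. We also show that the minimizer of the composite quantile loss does not share these properties.

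## 1 Introduction

A factor model explains the comovement in a large panel by a few latent variables. Bai (2003) derives normal limits for the principal component (PCA) estimates of the factors when $\sqrt N/T\to0$, and of the loadings when $\sqrt T/N\to0$. The simultaneous inference of Zhang, Barigozzi and Cho (2026) also ties the two dimensions together polynomially. Covariance-based methods can handle short panels (Fortin, Gagliardini and Scaillet, 2023), but they need error moments.

Robust methods weaken the moment conditions but remain sensitive to the shape of the panel. For elliptical data, He et al. (2022) and Cen, Yan and Cho (2026) estimate the loading space at the rate $T^{-1/2}+N^{-1}$. For quantile factor models, Ando and Bai (2020) obtain normal limits under moment and growth restrictions. Chen, Dolado and Gonzalo (2021) and Chen and Feng (2026) obtain them for smoothed estimators when $N$ and $T$ have the same order. Liu (2026) extends quantile factor analysis to weakly dependent errors, with average rate $\min(N,T)^{-1/2}$.

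Huang (2023) introduces the composite quantile factor model (CQFM), which brings the loss of Zou and Yuan (2008) to factor analysis with i.i.d. errors. Theorem 1 of that paper states, with no growth condition, that the factors are estimated as precisely as if the loadings were known, and conversely. Its proof discards $o_p(1)$ terms from the first-order conditions before rescaling by $\sqrt N$ or $\sqrt T$, so it does not control the incidental parameter bias. This leaves open whether any estimator has that limit when, say, $T=\log\log N$.

This paper makes three contributions. First, we construct an estimator with the CQFM limit along every sequence with $\min(N,T)\to\infty$. To our knowledge, it is the first such result for quantile-based factor estimation. Second, we lower the variance to the Fisher information bound, again with no growth condition. Third, we give two negative results. The CQFM minimizer has no convergence rate in terms of $N$ alone. Moreover, for arbitrary tails, no estimator can remove the rotation at rate $\sqrt N$ unless $\log N=O(T)$.

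Several ingredients are borrowed. Using some coordinates of a factor model as regressors and others as instruments goes back to Madansky (1964), and estimating slopes by Kendall's tau to Sen (1968). Anatolyev and Mikusheva (2022) instrument one split-sample estimate of a loading by another. One-step updates on split samples follow Bickel (1982) and Schick (1986), and our optimal quantile weights are those of Zhao and Xiao (2014). Our main device is the residual (3) below, whose error distribution is unchanged when two periods are exchanged. It is related in spirit to the symmetry arguments of Honoré (1992) and to the use of replicate differences by Delaigle, Hall and Meister (2008).

Section 2 presents the estimator and the main theorem. Section 3 gives the negative results, and Section 4 concludes. All proofs are in the supplement.

## 2 Estimation and the asymptotic results

### 2.1 The model and the algorithm

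We observe
$$Y_{it}=\lambda_{0i}'F_{0t}+\varepsilon_{it},\qquad i\le N,\ t\le T,\tag{1}$$
where the number $r$ of factors is fixed and known. The matrices $F_0$ and $\Lambda_0$ have rows $F_{0t}'$ and $\lambda_{0i}'$. For levels $0<\tau_1<\dots<\tau_K<1$, the CQFM estimator minimizes
$$\frac1{NT}\sum_{k,i,t}\rho_{\tau_k}(Y_{it}-b_k-\lambda_i'F_t),\qquad \rho_\tau(u)=u\{\tau-1(u\le0)\}.\tag{2}$$
Our estimator keeps the composite quantile score but evaluates it at different residuals.

Write $\operatorname{avg}$ for an arithmetic mean, $|\cdot|$ for the Euclidean or spectral norm, and $\sigma_{\min}$ for the smallest singular value. Put
$$L=\min(N,T),\qquad \ell=\lceil\log L\rceil,\qquad h=L^{-1/10}.$$
For a list $A$ of periods, let $Y_{iA}=(Y_{it})_{t\in A}$. For a set $I$ of units and disjoint lists $A,B$, define the maximal Kendall correlation
$$\hat\kappa_I(a;A,B)=\max_{|\alpha|=1}\operatorname*{avg}_{i\ne j\in I}\operatorname{sgn}\{a'(Y_{iA}-Y_{jA})\}\operatorname{sgn}\{\alpha'(Y_{iB}-Y_{jB})\}.$$
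Let $M(u_1,\dots,u_n)$ be the root $x$ of $\sum_j\tanh(u_j-x)=0$, applied coordinatewise to vectors.

*Step 1 (anchor).* Draw a triple $A=(A_1,A_2,A_3)$ of disjoint lists of $r$ periods with probability proportional to
$$\hat p(A)=\min_{k\le3}\min_{|a|=1}\hat\kappa_{\{1,\dots,N\}}(a;A_k,A_{k+1}),\qquad A_4=A_1.$$
Independently, split the units at random into sets $I_1,I_2,I_3$ whose sizes differ by at most one.

*Step 2 (pilot).* If $t$ is the $k$th element of $A_1$, let $\tilde F_t$ be the $k$th unit vector. Otherwise let $\tilde F_t$ minimize $\hat\kappa_{I_1}((1,-\beta')';(t,A_1),B)$ over $|\beta|\le N^2$, where $B=A_2$ if $t\notin A_2$ and $B=A_3$ otherwise. Set $\mathcal T=\{t:|\tilde F_t|\le\ell\}$.

*Step 3 (proxies).* Form at random $\lfloor T/(2r)\rfloor$ disjoint groups of $r$ pairs of periods, and assign each group independently and uniformly to one of four folds. Let $\nabla_j$ take the $r$ within-pair differences in group $j$. Put $D_j=\nabla_j\tilde F$, an $r\times r$ matrix, and $\varsigma_j=\min\{1,\sigma_{\min}(D_j)\}$. Discard the groups with $\varsigma_j<\frac12\operatorname{avg}_k\varsigma_k$, and define
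$$X_i^{(l)}=M(D_j^{-1}\nabla_jY_i:\ j\text{ in fold }l),\qquad l=1,\dots,4.$$
Let $Z_i^{(l)}$ be the projection of $X_i^{(l)}$ on the ball $\{|x|\le\ell\}$. For $t,s\in\mathcal T$, let $l<l'$ be the first two folds containing neither $t$ nor $s$, and set
$$R_{its}=Y_{it}-\tfrac12X_i^{(l)\prime}(\tilde F_t+\tilde F_s)-\tfrac12X_i^{(l')\prime}(\tilde F_t-\tilde F_s).\tag{3}$$

*Step 4 (score).* Let $\hat G$ be the empirical distribution function of $\{R_{itt}:i\in I_2,\ t\in\mathcal T\}$. Put $\hat b_k=\inf\{x:\hat G(x)\ge\tau_k\}$, $\hat f_k=\{\hat G(\hat b_k+h)-\hat G(\hat b_k-h)\}/(2h)$, and
$$\hat\psi(x)=\sum_{k=1}^K\hat w_k\{\tau_k-1(x\le\hat b_k)\},\qquad \hat w_k=\frac{\hat v_k}{\sum_j\hat v_j\hat f_j}.$$
We consider two choices of weights.

- *Equal weights:* $K$ and the $\tau_k$ are fixed, and $\hat v_k=1$.
- *Optimal weights:* $K=\ell$, $\tau_k=k/(K+1)$, and $\hat v_k=(K+1)(2\hat f_k-\hat f_{k-1}-\hat f_{k+1})$, with $\hat f_0=\hat f_{K+1}=0$.

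*Step 5 (update).* In this step, averages over $i$ run over $I_3$. For $t\in\mathcal T$, with $l'$ the second fold attached to $(t,t)$, set
$$m_{1t}=\operatorname*{avg}_i\,(Z_i^{(l')}-\bar Z^{(l')})\hat\psi(R_{itt}),\qquad m_{2t}=\operatorname*{avg}_{s\in\mathcal T}\operatorname*{avg}_i\,\{\hat\psi(R_{its})-\hat\psi(R_{ist})\}.$$
Let $\bar Z$ and $\hat\Omega$ be the sample mean and covariance of the $Z_i^{(1)}$, and let $\bar m_1=\operatorname{avg}_{s\in\mathcal T}m_{1s}$. For $t\in\mathcal T$, replace $\tilde F_t$ by
$$\tilde F_t+(\hat\Omega+\bar Z\bar Z')^{-1}\{m_{1t}+\bar Z(m_{2t}+\bar Z'\hat\Omega^{-1}\bar m_1)\}.\tag{4}$$
Leave the other periods unchanged. Run Steps 2–5 for the three cyclic orders of $(I_1,I_2,I_3)$, with the same anchor, and call the average output $\check F_t$. Steps 1–5 applied to the transposed panel give $\check\lambda_i$.

*Step 6 (normalization).* Take each unit's proxies from the round in which it enters Step 5. Put
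$$\hat\Sigma_F=\operatorname*{avg}_t\check F_t\check F_t',\qquad \hat\Sigma_\Lambda=\tfrac12\operatorname*{avg}_i\,(X_i^{(1)}X_i^{(2)\prime}+X_i^{(2)}X_i^{(1)\prime}).$$
Let $P=\hat\Sigma_F^{-1/2}Q$, where $Q$ holds orthonormal eigenvectors of $\hat\Sigma_F^{1/2}\hat\Sigma_\Lambda\hat\Sigma_F^{1/2}$ in decreasing order of eigenvalue. Compute $\tilde P$ by the same formula from the transposed run, where $\hat\Sigma_\Lambda$ comes from the $\check\lambda_i$ and $\hat\Sigma_F$ from the proxies. The final estimates are
$$\hat F_t=P'\check F_t,\qquad \hat\lambda_i=J\tilde P^{-1}\check\lambda_i,$$
where the diagonal matrix $J$ holds the signs of the diagonal of $\operatorname{avg}_i(P^{-1}Z_i^{(1)})(\tilde P^{-1}\check\lambda_i)'$. If a step is undefined, its output is set to zero.

**Remark 1.** Time differences of i.i.d. errors are symmetric. Up to a rotation and a negligible term, $X_i^{(l)}$ is therefore $\lambda_{0i}$ plus a symmetric error whose law does not depend on $i$. This error shifts the mean of $\hat\psi(R_{its})$ by an amount $\mu_{ts}$ that can far exceed $N^{-1/2}$. The shift cancels from $m_{1t}$ because the instrument is centered and independent of the residual. It cancels from $m_{2t}$ because exchanging $t$ and $s$ in (3) only reverses the sign of a symmetric error, so that $\mu_{ts}=\mu_{st}$. Both cancellations are exact, so no expansion in $1/T$ is needed. The role of $m_{2t}$ is to recover the information in the mean loading, which centering removes from $m_{1t}$.

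### 2.2 Asymptotic results

**Assumption 1.** The factors and loadings are nonrandom and may depend on $(N,T)$.

(i) $F_0'F_0/T=I_r$, and $\Lambda_0'\Lambda_0/N$ is diagonal and converges to $\Sigma_\lambda=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$, where $\sigma_1>\dots>\sigma_r>0$.

(ii) $\operatorname{avg}_t|F_{0t}|^4+\operatorname{avg}_i|\lambda_{0i}|^4=O(1)$.

(iii) The sample covariance matrices of the $F_{0t}$ and of the $\lambda_{0i}$ have eigenvalues bounded away from zero.

**Assumption 2.** The errors are i.i.d. with a fixed distribution function $G$ and density $f$. Let $b_k=G^{-1}(\tau_k)$. For equal weights, $f$ is bounded, and is continuous and positive at each $b_k$. For optimal weights, $f$ is absolutely continuous and $\mathcal I=\int f'^2/f<\infty$.

**Assumption 3.** Either $E|\varepsilon_{it}|^\nu<\infty$ for some $\nu>0$, or $\log\max(N,T)=O(\min(N,T))$.

Random factors independent of the errors are handled by conditioning. Assumption 1(i) is the normalization of Chen, Dolado and Gonzalo (2021). Part (ii) and the loading half of part (iii) are additions to the conditions of Huang (2023). The latter serves identification: if a linear combination of the loadings is constant, a shift of the factors can be absorbed in the unknown location of the errors. Assumption 3 is used only to remove the rotation. It covers every stable, Student and log-normal law, and $\nu$ need not be known.

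For equal weights, define
$$\psi(x)=\frac{\sum_k\{\tau_k-1(x\le b_k)\}}{\sum_kf(b_k)},\qquad \omega=\frac{\sum_{j,k}\min(\tau_j,\tau_k)\{1-\max(\tau_j,\tau_k)\}}{\{\sum_kf(b_k)\}^2}.$$
For optimal weights, define $\psi=-f'/(\mathcal If)$ and $\omega=1/\mathcal I$. In both cases $\psi_{it}=\psi(\varepsilon_{it})$ has mean zero and variance $\omega$. Let
$$\xi_t=(\Lambda_0'\Lambda_0)^{-1}\sum_i\lambda_{0i}\psi_{it},\qquad \zeta_i=(F_0'F_0)^{-1}\sum_tF_{0t}\psi_{it}.$$
Pointwise statements refer to nonrandom indices with $|F_{0t}|=O(1)$ and $|\lambda_{0i}|=O(1)$. Call an array $(x_t)$ *negligible* if $x_t=o_p(N^{-1/2})$ at every such index and $\operatorname{avg}_t|x_t|^2=o_p(N^{-1})$. For an array indexed by $i$, replace $N$ by $T$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\min(N,T)\to\infty$.*

*(a) There are matrices $H_F,H_\lambda$, bounded in probability together with their inverses, and negligible arrays $(x_t),(y_i)$ such that*
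$$\check F_t=H_F'(F_{0t}+\xi_t+x_t),\qquad \check\lambda_i=H_\lambda'(\lambda_{0i}+\zeta_i+y_i).$$
*The vectors $\sqrt N\xi_t$ and $\sqrt T\zeta_i$ converge jointly to independent $N(0,\omega\Sigma_\lambda^{-1})$ and $N(0,\omega I_r)$ vectors.*

*(b) If Assumption 3 also holds, then $\hat F_t$ and $\hat\lambda_i$ have the same expansions with $H_F=H_\lambda=S$, a diagonal matrix of signs. In particular,*
$$\sqrt N(S\hat F_t-F_{0t})\to_dN(0,\omega\Sigma_\lambda^{-1}),\qquad \sqrt T(S\hat\lambda_i-\lambda_{0i})\to_dN(0,\omega I_r),\tag{5}$$
$$N\operatorname*{avg}_t|S\hat F_t-F_{0t}|^2\to_p\omega\operatorname{tr}\Sigma_\lambda^{-1},\qquad T\operatorname*{avg}_i|S\hat\lambda_i-\lambda_{0i}|^2\to_p\omega r.\tag{6}$$

**Remark 2.** With equal weights, the limits in (5) are those stated in Huang (2023, Theorem 1). The case $K=1$ gives the single-quantile limit without smoothing, bounded parameters or comparable dimensions. The quantile factor papers cited above allow heterogeneous error laws, which we do not.

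**Remark 3.** With optimal weights, $\mathcal I^{-1}\Sigma_\lambda^{-1}$ is the inverse Fisher information for $F_{0t}$ in the regression of period $t$ on known loadings with known $f$. When $\mathcal I<\infty$, the equal-weight score satisfies $E\{-\psi(\varepsilon)f'(\varepsilon)/f(\varepsilon)\}=1$, so its variance is at least $1/\mathcal I$ by the Cauchy–Schwarz inequality. Also $\operatorname{Var}(\varepsilon)\ge1/\mathcal I$. The efficiency relative to PCA is therefore at least 1, compared with the bound $0.7026$ quoted by Huang (2023) for large $K$.

**Remark 4.** The proof of Lemma 7 shows that $\sum_{j,k}\hat w_j\hat w_k\{\min(\tau_j,\tau_k)-\tau_j\tau_k\}$ is consistent for $\omega$. By (6), $\hat\Lambda'\hat\Lambda/N$ is consistent for $\Sigma_\lambda$. Hence (5) yields feasible confidence sets.

## 3 Two negative results

The first result explains why the estimator had to be changed.

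**Theorem 2.** *Let $r=K=1$ and $\tau_1=1/2$. There is a design satisfying Assumptions 1–3, whose errors have a smooth positive density and all moments, with the following property. For every $a_N\to\infty$ there is a sequence with $N,T\to\infty$ along which*
$$a_N\min_{H\in\mathbb R}\operatorname*{avg}_t|\hat F_t^{\mathrm{CQ}}-HF_{0t}|^2\to_p\infty.$$
*Here $\hat F^{\mathrm{CQ}}$, normalized by $\operatorname{avg}_t(\hat F^{\mathrm{CQ}}_t)^2=1$, comes from any point at which (2) is within $1/N$ of its infimum.*

Thus the minimizer of (2) violates (6), even after the best rotation. This is a statement about mean squared error, not about a prespecified period.

The second result shows that Assumption 3 cannot be dropped, whatever the estimator.

**Theorem 3.** *Let $r=2$, and take any sequence with $T\to\infty$ and $(\log N)/T$ unbounded. There are a subsequence and a bounded, smooth, positive error density with $\mathcal I\le1$ such that, for every estimator $\hat F_1$, some sequence of designs satisfying Assumption 1, with bounded factors, has*
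$$\liminf P\Big(\min_S|S\hat F_1-F_{01}|\ge N^{-2/7}/4\Big)\ge1/3.$$
*The minimum is over diagonal sign matrices.*

The factor half of Theorem 1(b) uses the logarithmic condition only through $\log N=O(T)$. Consequently, the rotation-free $\sqrt N$ limit is attainable for every $r$ and every density in Assumption 2 if and only if $\log N=O(T)$. By Theorem 1(a), the factor space itself is subject to no such threshold.

## 4 Conclusions

In the factor model with i.i.d. errors, both the composite quantile limit and the information bound are attainable however slowly the shorter dimension grows. The results are theoretical. Steps 1 and 2 require costly searches, and we have not studied finite-sample performance. The exact cancellations rely on independent and identically distributed errors, so extensions to heteroskedastic or dependent errors remain open.

# Supplementary material

Let $\delta=N^{-1/2}$. The positive constants $c,C$ and the nonrandom sequence $\epsilon\to0$ may change between occurrences. They do not depend on $i,t,s$, and all bounds are for large $L$. Minimizers are selected measurably. Assumption 1(ii) gives $\max_i|\lambda_{0i}|\le CN^{1/4}$.

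By Chebyshev's inequality, with probability tending to one, the first two moments of the loadings over each $I_k$ are within $N^{-1/4}$ of their full-sample values. Outside Lemma 3, we condition on such a split. Assumption 1(ii)–(iii) then holds within each $I_k$.

## S.1 Lemmas

Lemmas 1–8 use only Assumptions 1(ii)–(iii) and 2, so they also apply to the transposed panel. Write $F_{0A}$ for the matrix with rows $F_{0t}'$, $t\in A$.

**Lemma 1.** *With probability at least $c$, a uniformly drawn triple has $\min_k\sigma_{\min}(F_{0A_k})\ge c$. With probability at least $c$, a uniformly drawn group has $\sigma_{\min}(\nabla_jF_0)\ge c$.*

*Proof.* For a unit vector $e$ and $x\in\mathbb R$, the numbers $(e'F_{0t}-x)^2$ have mean at least $c(1+x^2)$ and mean square at most $C(1+x^2)^2$. By the Paley–Zygmund and Markov inequalities, at least $cT$ periods satisfy both $|e'F_{0t}-x|\ge c$ and $|F_{0t}|\le C$.

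Draw the rows one at a time, taking $e$ orthogonal to the earlier rows of the same matrix. For a triple use $x=0$. For a difference, first require $|F_{0s}|\le C$ for one member $s$ of the pair, and then use $x=e'F_{0s}$. Each draw succeeds with conditional probability at least $c$. If all succeed, the rows are bounded and the determinants are bounded away from zero. ∎

**Lemma 2.** *Let $I$ be the full sample or some $I_k$. Let $A,B$ be disjoint lists, with at most $r+1$ and exactly $r$ elements respectively. Define $\kappa_I$ as $\hat\kappa_I$, with the average over pairs replaced by its expectation. Then $\eta=\sup_a|\hat\kappa_I-\kappa_I|$ satisfies $Ee^{cN\eta^2}\le C$, and for $|a|=1$,*
$$c\min\{\sigma_{\min}(F_{0B}),1\}\min\{|F_{0A}'a|,1\}\le\kappa_I(a;A,B)\le C|F_{0A}'a|.$$

*Proof.* We use the following form of the VC inequality. For independent $W_1,\dots,W_n$ and a class $\mathcal C$ of sets with VC dimension $v$,
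$$P\Big(\sup_{E\in\mathcal C}\big|\operatorname*{avg}_j\{1(W_j\in E)-P(W_j\in E)\}\big|>C\sqrt{v/n}+x\Big)\le e^{-2nx^2}.$$
It combines Vershynin (2018, Theorem 8.3.23), whose symmetrization proof needs only independence, with McDiarmid (1989).

An average over all pairs is an average, over all pairings of $I$, of means of $\lfloor|I|/2\rfloor$ independent terms. Each product of signs is a signed sum of four indicators of intersections of two half-spaces. The VC inequality gives the exponential bound for each pairing, uniformly in $(a,\alpha)$. Jensen's inequality transfers it to $\eta$.

For $W=a'(\varepsilon_{iA}-\varepsilon_{jA})$, symmetry gives
$$\varphi_a(x):=E\operatorname{sgn}(x+W)=\operatorname{sgn}(x)P(|W|\le|x|).$$
The density $f$ is bounded in both cases of Assumption 2 (see Lemma 7), so $|\varphi_a(x)|\le C|x|$. Choose $C_0$ with $P(|\varepsilon_{iA}|\le C_0)\ge1/2$, and partition $[-C_0,C_0]$ into $n=\lceil2C_0/|x|\rceil$ equal intervals. By Cauchy–Schwarz, $a'\varepsilon_{iA}$ and $a'\varepsilon_{jA}$ fall in the same interval with probability at least $1/(4n)$. Thus $|\varphi_a(x)|\ge c\min(|x|,1)$.

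Put $\lambda_{ij}=\lambda_{0i}-\lambda_{0j}$. As $A$ and $B$ are disjoint, the expected correlation is
$$\operatorname*{avg}_{i\ne j}\varphi_a(\lambda_{ij}'F_{0A}'a)\,\varphi_\alpha(\lambda_{ij}'F_{0B}'\alpha).$$
This gives the upper bound. For the lower bound, we may assume that $F_{0B}$ is invertible and $F_{0A}'a\ne0$. Choose $\alpha$ so that $F_{0B}'\alpha$ has the same direction $e$ as $F_{0A}'a$. Every term is then at least
$$c\min\{\sigma_{\min}(F_{0B}),1\}\min\{|F_{0A}'a|,1\}\min\{(\lambda_{ij}'e)^2,1\}.$$
The last factor has average at least $c$, by Paley–Zygmund. ∎

Let $\mathcal A_\gamma$ be the set of triples for which all singular values of the three matrices $F_{0A_k}$ lie in $[\gamma,1/\gamma]$. Let $\hat A$ be the anchor drawn in Step 1.

**Lemma 3.** *We have $\lim_{\gamma\to0}\limsup P(\hat A\notin\mathcal A_\gamma)=0$. Let $\mathcal B(A)$ be events determined by the data and the other randomizations. If $\max_{A\in\mathcal A_\gamma}P(\mathcal B(A))\to0$ for every $\gamma>0$, then $P(\mathcal B(\hat A))\to0$.*

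*Proof.* Define $p(A)$ from $\kappa$ in place of $\hat\kappa$. Lemmas 1 and 2 give
$$E|\hat p(A)-p(A)|\le C\delta,\qquad \operatorname*{avg}_Ap(A)\ge c,\qquad p(A)\le C\min_k\sigma_{\min}(F_{0A_k}).$$
So $\operatorname{avg}_A\hat p(A)\ge c/2$ with probability tending to one. For any events $\mathcal B(A)$, it follows that
$$P(\mathcal B(\hat A))\le o(1)+C\operatorname*{avg}_AE\{\hat p(A)1_{\mathcal B(A)}\}.$$
Recall that $0\le\hat p\le1$. Triples with a singular value below $\gamma$ contribute at most $C(\gamma+\delta)$. Those with one above $1/\gamma$ contribute at most $C\gamma^4$. The rest contribute at most $C\max_{\mathcal A_\gamma}P(\mathcal B(A))$. Both claims follow. ∎

It therefore suffices to analyze the algorithm along any nonrandom sequence of anchors in $\mathcal A_\gamma$, with constants depending on $\gamma$. Put
$$H_0=F_{0A_1}^{-1},\qquad F_t=H_0'F_{0t},\qquad \lambda_i=H_0^{-1}\lambda_{0i}.$$
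This change of basis preserves (1) and Assumption 1(ii)–(iii), and it makes $F_{A_1}=I_r$. Define $d_t=F_t-\tilde F_t$ and $z_t=1+|F_t|+|d_t|/\delta$.

**Lemma 4.** *For every $t$, $Ez_t^3\le C(1+|F_t|^4)$.*

*Proof.* If $t\in A_1$, then $d_t=0$. If $|F_t|>N^2$, then $|d_t|/\delta\le2|F_t|^{5/4}$.

Otherwise $\beta=F_t$ is feasible in Step 2 and has population criterion zero. For $a$ the unit vector proportional to $(1,-\beta')'$, we have $F_{(t,A_1)}'a=(F_t-\beta)/\sqrt{1+|\beta|^2}$. Lemma 2 gives
$$\min\{|d_t|/(1+|\tilde F_t|),1\}\le C_1\eta.$$
If $C_1\eta\le1/2$, then $|\tilde F_t|\le|F_t|+|d_t|$ yields $|d_t|\le2C_1\eta(1+|F_t|)$, and $E\eta^3\le C\delta^3$. The opposite event has probability at most $Ce^{-cN}$, and $|d_t|\le2N^2$ on it. ∎

**Lemma 5.** *Let $u_1,\dots,u_n$ be independent and symmetric, with $P(|u_j|>x)\le\bar p(x)$ for a fixed function $\bar p$ that tends to zero. Put $\pi_j=E\operatorname{sech}^2(u_j)$, so that $\pi_j\ge c$.*

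*(i) $P(|M(u)|>x)$ is at most $2e^{-cnx^2}$ for $0\le x\le1$, and at most $2\{16\bar p(x-1)\}^{n/4}$ for $x>1$.*

*(ii) If $a\in\mathbb R^n$ is nonrandom and $\bar a=(\operatorname{avg}_ja_j^2)^{1/2}\le c$, then*
$$E\Big|M(u+a)-M(u)-\frac{\sum_j\pi_ja_j}{\sum_j\pi_j}\Big|\le C\bar a(\bar a+n^{-1/2}).$$

*Proof.* (i) The event $M(u)>x$ means $\sum_j\tanh(u_j-x)>0$. For $x\le1$, symmetry and tightness give $E\tanh(u_j-x)\le-cx$, so Hoeffding's inequality applies. For $x>1$, at least $n/4$ of the $u_j$ must exceed $x-1$, since $3\tanh1>1$. A union bound over subsets gives the second estimate. The lower tail is the same.

(ii) Put $U=M(u)$ and $\vartheta=M(u+a)-U$. Choose $C_0$ with $\bar p(C_0)\le1/2$. Let $E_0$ be the event that $|U|\le1$ and at least $n/4$ of the $|u_j|$ are at most $C_0$. Then $P(E_0^c)\le3e^{-cn}$. Since $M$ is monotone and translation equivariant, $|\vartheta|\le\max_j|a_j|\le\sqrt n\,\bar a$. So $E_0^c$ contributes at most $C\bar an^{-1/2}$.

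On $E_0$, the decreasing function $x\mapsto\operatorname{avg}_j\tanh(u_j-U-x)$ vanishes at zero and has slope at most $-c$ on $[-1,1]$. Its absolute value at $\vartheta$ is at most $\bar a$. Hence $|\vartheta|\le C\bar a$. A Taylor expansion of the difference of the two defining equations gives
$$\big|\operatorname*{avg}_j\operatorname{sech}^2(u_j)(a_j-\vartheta)\big|\le C\bar a(|U|+\bar a).$$
Replacing $\operatorname{sech}^2(u_j)$ by $\pi_j$ costs at most
$$\big|\operatorname*{avg}_j\{\operatorname{sech}^2(u_j)-\pi_j\}a_j\big|+C\bar a\,\big|\operatorname*{avg}_j\{\operatorname{sech}^2(u_j)-\pi_j\}\big|,$$
whose expectation is at most $C\bar an^{-1/2}$. By (i), $E|U|1_{E_0}\le Cn^{-1/2}$. Divide by $\operatorname{avg}_j\pi_j\ge c$. ∎

Let $\mathcal G_1$ be generated by the data of $I_1$ and the randomization in Step 3.

**Lemma 6.** *There is a $\mathcal G_1$-measurable matrix $\Gamma$ such that, for $i\notin I_1$,*
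$$X_i^{(l)}=(I_r+\Gamma)\lambda_i+U_i^{(l)}+\varrho_i^{(l)}.\tag{S.1}$$
*Given $\mathcal G_1$, the last two terms are functions of the errors of unit $i$ in fold $l$, and $U_i^{(l)}$ is symmetric with a law free of $i$. For any $\gamma_0>0$ there is an event $\mathcal E_1\in\mathcal G_1$ of probability at least $1-\gamma_0$ on which, with constants depending on $\gamma_0$,*
$$\operatorname*{avg}_tz_t^3\le C,\qquad|\Gamma|\le C\delta,\qquad E(|\varrho_i^{(l)}|\mid\mathcal G_1)\le C\delta L^{-1/4}|\lambda_i|,$$
$$P(|U_i^{(l)}|>x\mid\mathcal G_1)\le\begin{cases}Ce^{-cTx^2},&0\le x\le1,\\ C\{CP(|\varepsilon|>cx)\}^{cT},&x\ge C.\end{cases}\tag{S.2}$$

*Proof.* The bound on $z_t$ follows from Lemma 4 and Markov's inequality. Let $\varsigma_j^0$ be computed from $F$ instead of $\tilde F$. Its mean is at least $c$ by Lemma 1. The joint law of two groups is within $O(1/T)$ of the product law in total variation, so $\operatorname{Var}(\operatorname{avg}_j\varsigma_j^0)=O(1/T)$. Also $\operatorname{avg}_j|\varsigma_j-\varsigma_j^0|\le C\operatorname{avg}_t|d_t|=O_p(\delta)$. Thus $\operatorname{avg}_j\varsigma_j\ge c$ with probability tending to one. The retained groups then have $|D_j^{-1}|\le C$. Since $\varsigma_j\le1$, they number at least $cT$, and with probability tending to one each fold keeps at least $cT$ of them.

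Write $D_j^{-1}\nabla_jY_i=\lambda_i+B_j\lambda_i+u_{ij}$, where $B_j=D_j^{-1}\nabla_jd$ and $u_{ij}=D_j^{-1}\nabla_j\varepsilon_i$. Over the retained groups, $\operatorname{avg}_j|B_j|^2\le C\delta^2$. Given $\mathcal G_1$, the $u_{ij}$ are independent and symmetric, with laws free of $i$ and tails at most $2rP(|\varepsilon|>cx)$. Set $U_i^{(l)}=M(u_{ij}:j\text{ in fold }l)$. It is symmetric because $M$ is odd, and Lemma 5(i) gives (S.2).

Let $\pi_{jk}$ be the conditional mean of $\operatorname{sech}^2$ of the $k$th coordinate of $u_{ij}$. Let row $k$ of $\Gamma^{(l)}$ be the $\pi_{jk}$-weighted mean of row $k$ of $B_j$ over fold $l$. Define $\Gamma$ in the same way over all retained groups. Lemma 5(ii) applies with $\bar a\le C\delta|\lambda_i|\le CN^{-1/4}$. It gives (S.1) and the remainder bound with $\Gamma^{(l)}$ in place of $\Gamma$.

The fold labels are independent of $(B_j,\pi_{jk})$. Divide all sums by the number of retained groups. By Chebyshev's inequality, the numerator and denominator for fold $l$ then differ from one quarter of the full ones by $O_p(\delta T^{-1/2})$ and $O_p(T^{-1/2})$. Hence $\Gamma^{(l)}-\Gamma=O_p(\delta T^{-1/2})$. Include this bound in $\mathcal E_1$ and absorb $(\Gamma^{(l)}-\Gamma)\lambda_i$ in $\varrho_i^{(l)}$. ∎

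Put $\Delta_t=F_t-(I_r+\Gamma)'\tilde F_t$. Since $|\tilde F_t|\le z_t$, on $\mathcal E_1$ we have $|\Delta_t|\le C\delta z_t$ and $|\mathcal T|\ge T/2$. Substituting (S.1) in (3) gives
$$R_{its}=\varepsilon_{it}-V_{its}+\lambda_i'\Delta_t-\varrho_{its},\qquad V_{its}=\tfrac12U_i^{(l)\prime}(\tilde F_t+\tilde F_s)+\tfrac12U_i^{(l')\prime}(\tilde F_t-\tilde F_s),\tag{S.3}$$
where $\varrho_{its}$ is formed in the same way as $V_{its}$. On $\mathcal E_1$, for $t,s\in\mathcal T$,
$$P(|V_{its}|>h\mid\mathcal G_1)\le C/L,\qquad E(|\varrho_{its}|\mid\mathcal G_1)\le C\ell\delta L^{-1/4}|\lambda_i|.\tag{S.4}$$
Let $g(x)=\int\hat\psi(y+x)f(y)\,dy$. It is absolutely continuous, with $g'(x)=\sum_k\hat w_kf(\hat b_k-x)$.

**Lemma 7.** *With probability tending to one,*
$$\sum_k|\hat w_k|\le C\ell^2,\qquad\sup_{|x|\le3h}|g'(x)-1|\le\epsilon,\qquad\sup_{|x|\le3h}\int\{\hat\psi(y+x)-\psi(y)\}^2f(y)\,dy\le\epsilon^2.\tag{S.5}$$

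*Proof.* First note that if $\mathcal I<\infty$, Cauchy–Schwarz gives
$$|f(x)-f(y)|^2\le\mathcal I\,|G(x)-G(y)|.\tag{S.6}$$
Thus $f$ is bounded and vanishes at $\pm\infty$ in that case.

By (S.2)–(S.4), on $\mathcal E_1$ the average of $\min(|R_{itt}-\varepsilon_{it}|,1)$ over $I_2\times\mathcal T$ has conditional mean at most $C\ell L^{-1/2}$. So only a fraction $O_p(\ell L^{-1/4})$ of these differences exceed $L^{-1/4}$. The VC inequality for the true errors and the boundedness of $f$ give $\sup|\hat G-G|=O_p(\ell L^{-1/4})$. Therefore, uniformly in $k$ and $|x|\le3h$,
$$G(\hat b_k+x)-\tau_k=O_p(h),\qquad \hat f_k=\frac1{2h}\int_{-h}^hf(\hat b_k+y)\,dy+O_p(\ell L^{-3/20}).\tag{S.7}$$
For equal weights, $\hat b_k\to_pb_k$ and $\hat f_k\to_pf(b_k)$, and (S.5) follows by continuity.

For optimal weights, (S.6) and (S.7) show that $\hat f_k$ and $f(\hat b_k+x)$ equal $f(b_k)+O_p(h^{1/2})$ uniformly. Define $v_k$ from the $f(b_k)$ as $\hat v_k$ is defined from the $\hat f_k$. Then $\sum_k|v_k|\le C\ell^2$ and $\sum_k|\hat v_k-v_k|=O_p(\ell^2h^{1/2})$.

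Put $b_0=-\infty$ and $b_{K+1}=\infty$. On $(b_{j-1},b_j]$,
$$\phi_K(x):=\sum_kv_k\{\tau_k-1(x\le b_k)\}=(K+1)\{f(b_{j-1})-f(b_j)\},$$
because the two step functions have the same jumps and mean zero. The right side is the conditional mean of $-f'/f$ on that cell. Averages of an $L^2[0,1]$ function over equal intervals converge to it in $L^2$, so $\phi_K\to-f'/f$ in $L^2(f)$. Summation by parts gives $\sum_kv_kf(b_k)=E\phi_K^2(\varepsilon)\to\mathcal I$.

Finally, by (S.7), $1(\cdot+x\le\hat b_k)-1(\cdot\le b_k)$ has $L^2(f)$ norm $O_p(h^{1/2})$ uniformly. All three claims follow, since every power of $\ell$ is $o(h^{-1/2})$. ∎

Let $\mathcal E$ be the intersection of $\mathcal E_1$ and the event (S.5). A star denotes conditioning on $\mathcal G_1$ and the data of $I_2$, and $\|\cdot\|_*$ is the conditional $L^2$ norm.

**Lemma 8.** *On $\mathcal E$, for $i\in I_3$ and $t,s\in\mathcal T$,*
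$$\hat\psi(R_{its})=\psi_{it}+\mu_{ts}+\lambda_i'\Delta_t+e_{its},$$
*where $\mu_{ts}=\mu_{st}$ does not depend on $i$, and*
$$|E_*e_{its}|\le\epsilon\delta|\lambda_i|z_t^{3/2},\qquad\operatorname{Var}_*(e_{its})\le\epsilon^2z_t^3.$$

*Proof.* Define $\mu_{ts}=E_*g(-V_{its})$, which is free of $i$. The pairs $(t,s)$ and $(s,t)$ use the same folds. Exchanging them in (S.3) replaces $U_i^{(l')}$ by $-U_i^{(l')}$. This vector is symmetric and independent of $U_i^{(l)}$, so $\mu_{ts}=\mu_{st}$.

Neither fold contains $t$, so $\varepsilon_{it}$ is conditionally independent of $R_{its}-\varepsilon_{it}$. Hence
$$E_*e_{its}=E_*\{g(-V_{its}+\lambda_i'\Delta_t-\varrho_{its})-g(-V_{its})\}-\lambda_i'\Delta_t.$$
Since $|g'|\le C\ell^2$, removing $\varrho_{its}$ costs at most $C\ell^3\delta L^{-1/4}|\lambda_i|$.

Suppose $z_t\le N^{1/8}$. Then $|\lambda_i'\Delta_t|\le CN^{-1/8}\le h$. By (S.4) and (S.5), the rest of the mean is at most $|\lambda_i'\Delta_t|(\epsilon+C\ell^2/L)$. Moreover,
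$$\operatorname{Var}_*(e_{its})\le\epsilon^2+C\ell^4P_*(|R_{its}-\varepsilon_{it}|>3h)\le\epsilon^2+C\ell^5L^{-2/5}.$$

Suppose $z_t>N^{1/8}$. The rest of the mean is at most $C\ell^2\delta|\lambda_i|z_t$, and the variance is at most $C\ell^4$. These bounds suffice because $\ell^2z_t^{-1/2}\le\ell^2N^{-1/16}\to0$. ∎

## S.2 Proof of Theorem 1

**Part (a).** Consider one round, with averages over $i$ taken over $I_3$. Let $\bar\lambda$ and $\Omega$ be the mean and covariance of these loadings, and let $\bar\Delta=\operatorname{avg}_{s\in\mathcal T}\Delta_s$.

Call an array *small* if its conditional norm on $\mathcal E$ is at most $\epsilon\delta z_t^{3/2}$, and *moderate* if this holds with $C$ in place of $\epsilon$. By Lemma 4, and since $\gamma_0$ is arbitrary, small arrays are negligible. So is the product of a moderate array and an $o_p(1)$ matrix that does not depend on $t$.

Projection on a ball is a contraction, and Lemma 6 gives $E_*\min(|X_i^{(l)}-\lambda_i|,1)\le CL^{-1/4}$. Hence
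$$\operatorname*{avg}_iE_*|Z_i^{(l)}-\lambda_i|^2\le C\ell^2L^{-1/4}+2\ell^{-2}\operatorname*{avg}_i|\lambda_i|^4\le\epsilon^2.\tag{S.8}$$
In particular, $\bar Z-\bar\lambda$ and $\hat\Omega-\Omega$ are $o_p(1)$.

Put $W_i=Z_i^{(l')}-\bar Z^{(l')}$. The $W_i$ sum to zero, so $\mu_{tt}$ drops out of $m_{1t}$, and
$$m_{1t}-\operatorname*{avg}_i(\lambda_i-\bar\lambda)\psi_{it}-\Omega\Delta_t=\operatorname*{avg}_i(W_i-\lambda_i+\bar\lambda)(\psi_{it}+\lambda_i'\Delta_t)+\operatorname*{avg}_iW_ie_{itt}.$$
The residual $R_{itt}$ does not involve fold $l'$. We may therefore condition further on all the $W_i$, leaving the pairs $(\psi_{it},e_{itt})$ independent across $i$ with unchanged laws. By (S.8), the first term on the right has norm at most $\epsilon(\delta+|\Delta_t|)$. By Lemma 8, the second has squared mean and variance at most $\epsilon^2\delta^2z_t^3\operatorname{avg}_i|W_i|^2$, and $E_*\operatorname{avg}_i|W_i|^2\le C$. Thus
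$$m_{1t}=\operatorname*{avg}_i(\lambda_i-\bar\lambda)\psi_{it}+\Omega\Delta_t+\text{small}.\tag{S.9}$$

The averages over $I_3\times\mathcal T$ of $\psi_{is}$ and $\lambda_i\psi_{is}$ have conditional norm $O(\delta T^{-1/2})$. Lemma 8 also gives $\|\operatorname{avg}_ie_{its}\|_*\le\epsilon\delta z_t^{3/2}$. Using Minkowski's inequality, the bound $\operatorname{avg}_{s\in\mathcal T}z_s^{3/2}\le C$, and the identity $\mu_{ts}=\mu_{st}$, we obtain
$$\bar m_1=\Omega\bar\Delta+\text{small},\qquad m_{2t}=\operatorname*{avg}_i\psi_{it}+\bar\lambda'(\Delta_t-\bar\Delta)+\text{small}.\tag{S.10}$$

These three arrays are moderate, so $(\bar Z,\hat\Omega)$ may be replaced by $(\bar\lambda,\Omega)$ in (4). By (S.9) and (S.10), the expression in braces then equals
$$\operatorname*{avg}_i\lambda_i\psi_{it}+(\Omega+\bar\lambda\bar\lambda')\Delta_t+\text{small}.$$
Let $\Sigma=N^{-1}\sum_{i\le N}\lambda_i\lambda_i'$, which equals $\Omega+\bar\lambda\bar\lambda'+o(1)$. Up to a negligible array, the output of the round is
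$$\tilde F_t+\Delta_t+\Sigma^{-1}\operatorname*{avg}_i\lambda_i\psi_{it}.$$
This also holds for $t\notin\mathcal T$. There $z_t>\ell$, so the last two terms have norm at most $C\delta z_t\le C\ell^{-1/2}\delta z_t^{3/2}$ and are themselves small.

Now $\tilde F_t+\Delta_t=(I_r-\Gamma)'F_t+\Gamma'd_t$, and $\Gamma'd_t$ is small. Average the three rounds, and let $\bar\Gamma=O_p(\delta)$ be the mean of their matrices $\Gamma$. Returning to the original basis gives the expansion of $\check F_t$, with $H_F=H_0(I_r-\bar\Gamma)$. Lemma 3 extends it to the random anchor, and transposition gives the expansion of $\check\lambda_i$.

The $\psi_{it}$ are i.i.d. with finite variance, and $\max_i|\lambda_{0i}|^2/N+\max_t|F_{0t}|^2/T\to0$. The Lindeberg theorem gives the normal limits. They are independent because the two sums share only the negligible term involving $\psi_{it}$.

**Part (b).** We again work with a nonrandom anchor, as Lemma 3 permits. Write $H=H_F$ and $\Sigma_0=\Lambda_0'\Lambda_0/N$. The $\xi_t$ are independent and centered, so $\operatorname{avg}_tF_{0t}\xi_t'=O_p(\delta T^{-1/2})$. Part (a) yields
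$$\hat\Sigma_F=H'H+o_p(\delta).\tag{S.11}$$

We next show that we may assume $E_*|U_i^{(l)}|^2\le\epsilon$ on $\mathcal E$. By (S.2), $E_*|U_i^{(l)}|^21(|U_i^{(l)}|\le x_0)\le\epsilon$ for any fixed $x_0$.

- If $E|\varepsilon|^\nu<\infty$, the second line of (S.2) is at most $Cx^{-cT}$ for $x\ge x_0$, with $x_0$ large. The remaining part of the second moment then tends to zero.
- If $\log N=O(T)$, choose $x_0$ so large that $NP_*(|U_i^{(l)}|>x_0)\to0$. Replacing $U_i^{(l)}$ in (S.1) by $U_i^{(l)}1(|U_i^{(l)}|\le x_0)$ preserves symmetry, and with probability tending to one it changes no proxy.

Expand $\operatorname{avg}_{i\in I_3}X_i^{(1)}X_i^{(2)\prime}$ using (S.1). The terms involving a $U$ but no $\varrho$ are averages of independent centered variables and have norm at most $\epsilon\delta$. Because the two folds are independent, the terms involving a $\varrho$ have absolute mean at most $C\delta L^{-1/4}$. The remaining term is $(I_r+\Gamma)(\operatorname{avg}_{I_3}\lambda_i\lambda_i')(I_r+\Gamma)'$.

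The second moments over the three sets of units have size-weighted mean exactly $\Sigma$, and each equals $\Sigma+o(1)$. As each $\Gamma$ is $O_p(\delta)$,
$$\hat\Sigma_\Lambda=\Sigma+\bar\Gamma\Sigma+\Sigma\bar\Gamma'+o_p(\delta)=H^{-1}\Sigma_0H^{-1\prime}+o_p(\delta).\tag{S.12}$$

Let $O=HP$. By construction, $P'\hat\Sigma_FP=I_r$, and $D=P^{-1}\hat\Sigma_\Lambda P^{-1\prime}$ is diagonal with decreasing entries. Equations (S.11) and (S.12) give
$$O'O=I_r+o_p(\delta),\qquad\Sigma_0O=OD+o_p(\delta).$$
Thus $D\to_p\Sigma_\lambda$ and $(\Sigma_{0,jj}-D_{kk})O_{jk}=o_p(\delta)$. The $\sigma_k$ are distinct, so $O=S+o_p(\delta)$ for a sign matrix $S$. This proves the expansion of $\hat F_t$.

In the transposed run, the same argument gives (S.11) and (S.12) with $H=H_\lambda^{-1\prime}$ and errors $o_p(T^{-1/2})$. Hence $\tilde P^{-1}H_\lambda'=\tilde S+o_p(T^{-1/2})$ for a sign matrix $\tilde S$. By (S.8), the matrix defining $J$ equals $S\Sigma_\lambda\tilde S+o_p(1)$. So $J=S\tilde S$ with probability tending to one, which gives the expansion of $\hat\lambda_i$ and (5).

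Finally, the variables $N|\xi_t|^2$ are i.i.d. over $t$. They converge in distribution, and their means converge to the mean $\omega\operatorname{tr}\Sigma_\lambda^{-1}$ of the limit. They are therefore uniformly integrable, and the weak law for triangular arrays applies. The same holds for $T|\zeta_i|^2$, which proves (6). ∎

## S.3 Proof of Theorem 2

Let $T=3n$, let $N$ be even, and let $F^\circ=(1,-1,0,1,-1,0,\dots)'$. Let $Y_i=\lambda_iF^\circ+\varepsilon_i$ with $\lambda_i=\theta+(-1)^i$, where $\theta$ is chosen below. After rescaling by $\sqrt{3/2}$, this design satisfies Assumption 1. The errors are distributed as $\phi(W)$, where $W$ is standard normal and
$$\phi(w)=w+\tfrac12(\sqrt{1+w^2}-1).$$
They have median zero, a smooth positive density and all moments.

Profiling out the loadings in (2) gives $(2T)^{-1}$ times
$$Q_N(b,F)=\operatorname*{avg}_i\min_{\lambda}\|Y_i-b\mathbf 1-\lambda F\|_1.$$
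Fix $T$ and put $Q=EQ_N$, which does not depend on $N$. Then
$$q(b):=Q(b,F^\circ)=nE|\varepsilon-b|+E\min_u\sum_{j\le n}\big(|x_j-b-u|+|y_j+b-u|\big),$$
where $x_j=\phi(W_j)$ and $y_j=-\phi(-W_j')$ for independent standard normal $W_j,W_j'$.

At $b=0$, the inner minimum is the sum of the $n$ largest of the $2n$ numbers minus the sum of the others. If $k$ of the $x_j$ are among the $n$ largest, then $q'(0)=2E(n-2k)$. Now $y_j\le\phi(W_j')$. Replacing each $y_j$ by $\phi(W_j')$ cannot raise $k$, and it makes $Ek=n/2$. It lowers $k$ from $n$ to $0$ when all $W_j$ are slightly below 1 and all $W_j'$ are slightly above 1. Hence $q'(0)<0$. The convex coercive function $q$ thus has a minimizer $b^*>0$, and $E\operatorname{sgn}(\varepsilon-b^*)\ne0$.

Let $\hat u_n$ be the smallest inner minimizer at $b^*$. It is integrable and does not depend on $\theta$. Choose $\theta$ outside the countable set $\{-E\hat u_n:n\ge1\}$. Let $e_3$ be the third unit vector. Using the loading $\lambda_i+\hat u_n$, which is independent of $\varepsilon_{i3}$, gives
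$$Q(b^*,F^\circ+\eta e_3)-q(b^*)\le-\eta\,(\theta+E\hat u_n)\,E\operatorname{sgn}(\varepsilon-b^*)+o(\eta).$$
For a small $\eta$ of the appropriate sign, $F^*=F^\circ+\eta e_3$ therefore satisfies $Q(b^*,F^*)<\min_bq(b)$.

A minimizing loading is at most $2\|Y_i-b\mathbf 1\|_1/\|F\|_1$ in absolute value. With $\bar Y=\operatorname{avg}_i\|Y_i\|_1$, it follows that for $F$ near $F^\circ$,
$$|Q_N(b,F)-Q_N(b,F^\circ)|\le C_T|F-F^\circ|(\bar Y+|b|).$$
Also $Q_N(b,F^\circ)\ge|b|-\bar Y$. By the law of large numbers, $\bar Y$ and $Q_N(b^*,F^*)$ converge to their means, and $Q_N(\cdot,F^\circ)\to_pq$ uniformly on compact sets. Hence, on some neighborhood of $F^\circ$ and for all $b$, $Q_N$ exceeds $Q_N(b^*,F^*)$ by a fixed positive amount, with probability tending to one as $N\to\infty$.

Since $Q_N$ depends on $F$ only through its span, there is $c_T>0$ such that
$$P\Big(\min_H\operatorname*{avg}_t|\hat F_t^{\mathrm{CQ}}-HF_{0t}|^2\ge c_T\Big)\to1\qquad(N\to\infty).$$
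For each $T$, take $N\ge T$ so large that this probability exceeds $1-1/T$ and $a_Nc_T\ge T$. ∎

## S.4 Proof of Theorem 3

We apply Le Cam's testing argument to two priors on the loadings. Choose a subsequence $(N_j,T_j)$ with $2^{jT_j}\le N_j^{1/14}$, and put $x_j=N_j^{1/7}$. Let
$$\varepsilon=W+\sum_{j\ge1}x_jn_j,$$
where all terms are independent, $W$ is standard normal, and $P(n_j=k)\propto2^{-j|k|}$ for $k\in\mathbb Z$. By the Borel–Cantelli lemma, the sum has finitely many nonzero terms. The density $f$ is a Gaussian convolution, so it is bounded, smooth and positive, with $\mathcal I\le1$. Shifting $n_j$ by one shows that
$$f(y\pm x_j)\le2^jf(y).\tag{S.13}$$

Drop the index $j$ from $N,T,x$. Let $F^\circ$ have columns $a_1(1,0,-1,0,\dots)'$ and $a_2(0,1,0,-1,\dots)'$, where $a_1,a_2\to\sqrt2$ are chosen so that $F^{\circ\prime}F^\circ/T=I_2$. With $v=(1/a_1,1/a_2)'$, every $v'F_t^\circ$ is $\pm1$. Draw i.i.d. loadings
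$$\lambda_i^\circ=g_i+xB_iv,$$
where $g_i\sim N(0,\operatorname{diag}(2,1))$ and $B_i$ is an independent Bernoulli$(p)$ variable. Prior 0 has $p=0$, and prior 1 has $p=x^{-4}$.

By (S.13), the law of a unit with $B_i=1$ has density at most $2^{jT}$ relative to that of a unit with $B_i=0$. The $\chi^2$ divergence between the two marginal laws of the panel is therefore at most
$$(1+x^{-8}2^{jT})^N-1\le\exp(N^{-1/14})-1\to0.\tag{S.14}$$

Under either prior, Chebyshev's inequality shows that the following event $\mathcal R$ has probability tending to one: $\operatorname{avg}_i|\lambda_i^\circ|^4\le C$, and the first two sample moments of the loadings are within $N^{-2/5}$ of their expectations. For the fourth moment, we use $x^4\operatorname{avg}_iB_i\to_p1$ under prior 1. On $\mathcal R$,
$$\operatorname*{avg}_i\lambda_i^\circ\lambda_i^{\circ\prime}=\operatorname{diag}(2,1)+px^2vv'+O(N^{-2/5}).$$
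Rotate the factors and loadings so as to diagonalize this matrix. The resulting design satisfies Assumption 1 and has bounded factors. The rotation angle has size $O(N^{-2/5})$ under prior 0 and $(1/2+o(1))N^{-2/7}$ under prior 1. Since $F_1^\circ=(a_1,0)'$, the second coordinate of $F_{01}$ has absolute value $O(N^{-2/5})$ and $(2^{-1/2}+o(1))N^{-2/7}$, respectively.

Consider the test that selects prior 1 when the second coordinate of $\hat F_1$ exceeds $N^{-2/7}/3$ in absolute value. By (S.14), it errs with probability at least $1/2-o(1)$ under one of the priors. On $\mathcal R$, an error implies $\min_S|S\hat F_1-F_{01}|\ge N^{-2/7}/4$ for large $j$. Hence, for every large $j$, some realization of the loadings in $\mathcal R$ gives this event conditional probability at least $1/3$. These realizations form the required sequence of designs. ∎
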